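\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\barRR}{\overline{\mathbb{R}}}
\newcommand{\SPHERE}{\mathbb{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\topnorm}[2]{\|#2\|^{\mathrm{tn}}_{(#1)}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\level}[1]{\ell_0^{\leq #1}}

\title{Hidden Convexity in the $\ell_0$ Pseudonorm\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The $\ell_0$ pseudonorm of a vector of~$\RR^d$ is the size of its support.
  Chancelier and De Lara proved that it is equal to its biconjugate for the
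  E-Capra coupling, and deduced that it agrees on the Euclidean unit sphere
  with a proper convex lower semicontinuous function.
  We give a short proof that runs in the opposite direction.
  We write down convex quadratic polynomials whose supremum on the sphere
  is~$\ell_0$, as one checks by completing a square.
  The biconjugate formulas, for~$\ell_0$ and for the characteristic functions
  of its level sets, follow without computing any conjugate, and the conjugate
  formulas follow from the Cauchy--Schwarz inequality.
  No separation theorem, compactness argument or dual norm is needed.
  The proof also yields a convex extension in closed form in every dimension:
  on the unit ball, it is $\sum_i x_i^2/(1-\norm{x}^2+x_i^2)$, with $0/0=0$.
\end{abstract}

\noindent{\bf Keywords}: $\ell_0$ pseudonorm, E-Capra coupling,
Fenchel--Moreau conjugacy, top-$k$ norms, hidden convexity.

\section{Introduction}

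The \emph{$\ell_0$ pseudonorm} assigns to a vector of~$\RR^d$ the size of its
support. Its Fenchel biconjugate vanishes identically, so that ordinary convex
duality retains nothing of it.
In~\cite{CDL21}, Chancelier and De Lara replaced the scalar product
$\scal{x}{y}$ by the \emph{E-Capra coupling} $\scal{x}{y}/\norm{x}$.
Their main theorem \cite[Theorem~3.5]{CDL21} gives the resulting conjugates
of~$\ell_0$ and of the characteristic functions of its level sets, and states
that all these functions are equal to their biconjugates.
It implies \emph{hidden convexity} \cite[Theorem~4.1]{CDL21}: on the Euclidean
unit sphere, $\ell_0$ agrees with a proper convex lower semicontinuous (lsc)
function.

The proof in~\cite{CDL21} works on the dual side.
The conjugate of~$\ell_0$ is computed first, through the closures of the level
curves. The integer~$\ell_0(x)$ is then identified with the index at which the
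top-$k$ norms of~$x$ stop increasing, and the biconjugate is estimated along the
ray~$\lambda x$ as $\lambda\to+\infty$. The level sets are treated by a separate
argument, based on $k$-support norms and extreme points.
The later proofs that we know of cover other norms~\cite{CDL22}, functions of
the support~\cite{CDL20} and the rank~\cite{BCDP}. They too compute the
conjugate and then go far along a dual ray.
The Capra-subdifferential of~$\ell_0$ is made explicit in~\cite{LCD}, starting
from the same conjugate.

In this paper, we prove both theorems in full from one observation on the primal
side. When $\norm{x}=1$, we have, for any index~$i$ and any real number~$t$,
\begin{equation}
  2tx_i-t^2+t^2\sum_{j\neq i}x_j^2 \;=\; 1-(1-tx_i)^2 .
  \label{eq:square}
\end{equation}
The left-hand side is convex in~$x$. The maximum over~$t$ of the right-hand side
is~$1$ if $x_i\neq0$, and~$0$ if $x_i=0$.
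Summing over~$i$ already gives hidden convexity, and the two biconjugate formulas
are then a few lines away. The closure argument, the monotonicity of top-$k$
norms, the asymptotics along a ray, the $k$-support norms and the extreme points
all disappear. The proofs below invoke no result beyond the Cauchy--Schwarz
inequality.

Several ingredients have antecedents.
It is classical that a nonnegative lsc function is a supremum of concave
quadratic functions \cite[Chapters~1 and~11]{RW}.
Making a quadratic function convex by adding a multiple of $\norm{x}^2-1$ is a
standard device for the trust-region problem (see~\cite{HK}).
Lemma~\ref{le:affine} is an elementary form of one implication in
\cite[Proposition~2.6]{CDL21}, and the fact that Capra-convexity passes from a
function to its level sets appears in \cite[Proposition~3.1]{CDLR}; we reprove
what we use of both.
Our contribution is the use of the explicit family~\eqref{eq:square}, together
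with the closed formula that it produces. We have not seen either in earlier
work.

The plan is the following.
Sect.~\ref{sec:conjugacy} defines the E-Capra conjugacy and gives a sufficient
condition for a function to equal its biconjugate.
Sect.~\ref{sec:main} proves the main theorem.
Sect.~\ref{sec:hidden} derives hidden convexity, in the form stated
in~\cite{CDL21}, and the closed formula.

\section{The E-Capra conjugacy}
\label{sec:conjugacy}

We fix notation in~\S\ref{ss:background}, and we consider suprema of affine
functions in~\S\ref{ss:affine}.

\subsection{Background on the coupling and its conjugates}
\label{ss:background}

Throughout, $d\geq1$ and $\barRR=[-\infty,+\infty]$. The space~$\RR^d$ carries
its usual scalar product, with Euclidean norm~$\norm{\cdot}$ and unit
sphere~$\SPHERE$. The \emph{normalization mapping}
$n:\RR^d\to\SPHERE\cup\{0\}$ is given by $n(x)=x/\norm{x}$ for $x\neq0$, and by
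$n(0)=0$. A function is \emph{proper} if it is nowhere~$-\infty$ and is finite
somewhere. The \emph{characteristic function}~$\delta_W$ of a set~$W$ is~$0$
on~$W$ and $+\infty$ elsewhere.

\begin{definition}[\cite{CDL21}]
  The \emph{E-Capra coupling} is $c(x,y)=\scal{n(x)}{y}$, for $x,y\in\RR^d$.
  The \emph{conjugate} and the \emph{biconjugate} of $f:\RR^d\to\barRR$ are
  \begin{equation}
    f^{c}(y)=\sup_{x\in\RR^d}\bigl(c(x,y)-f(x)\bigr),
    \qquad
    f^{cc'}(x)=\sup_{y\in\RR^d}\bigl(c(x,y)-f^{c}(y)\bigr).
    \label{eq:conjugates}
  \end{equation}
  The conjugate~$f^{-c}$ is defined likewise, with~$-c$ in place of~$c$.
  The function~$f$ is called \emph{E-Capra-convex} when $f^{cc'}=f$.
\end{definition}

As the coupling is finite, the differences in~\eqref{eq:conjugates} are
unambiguous. Rearranging the inequality $f^c(y)\geq c(x,y)-f(x)$ and taking the
supremum over~$y$, we get
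\begin{equation}
  f^{cc'}\leq f .
  \label{eq:weak}
\end{equation}

\subsection{Suprema of affine functions}
\label{ss:affine}

\begin{lemma}
  \label{le:affine}
  If $G:\RR^d\to\barRR$ is the supremum of a family of affine functions,
  then $f=G\circ n$ is E-Capra-convex.
\end{lemma}

\begin{proof}
  Let $\scal{\cdot}{y}-b$ belong to the family.
  Then $c(x,y)-b\leq f(x)$ for all~$x$, that is, $f^c(y)\leq b$.
  Hence $f^{cc'}(x)\geq\scal{n(x)}{y}-b$ for all~$x$.
  The supremum over the family gives $f^{cc'}\geq G\circ n=f$,
  and~\eqref{eq:weak} is the reverse inequality.
\end{proof}

\section{The $\ell_0$ pseudonorm under the E-Capra conjugacy}
\label{sec:main}

After the definitions of~\S\ref{ss:definitions}, we represent~$\ell_0$ by convex
quadratic polynomials in~\S\ref{ss:quadratic}, and we prove the main theorem
in~\S\ref{ss:theorem}.

\subsection{The $\ell_0$ pseudonorm, its level sets and the top-$k$ norms}
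\label{ss:definitions}

The \emph{support} of $x\in\RR^d$ is the set $\{i \mid x_i\neq0\}$, and
$\ell_0(x)$ is its cardinality. Normalization preserves the support, so that
$\ell_0\circ n=\ell_0$.
For $K\subset\{1,\ldots,d\}$, let $y_K$ be obtained from $y\in\RR^d$ by setting
to zero the components outside~$K$. For $k\in\{0,1,\ldots,d\}$, the
\emph{level set} and the \emph{top-$k$ norm}\footnote{For $k=0$, the formula
gives the zero function, in agreement with the convention of~\cite{CDL21}.} are
\[
  \level{k}=\{x\in\RR^d \mid \ell_0(x)\leq k\},
  \qquad
  \topnorm{k}{y}=\max_{|K|\leq k}\norm{y_K}.
\]

\subsection{A family of convex quadratic polynomials}
\label{ss:quadratic}

We define $F:\RR^d\to\barRR$ by
\begin{equation}
  F(x)=\sup_{t\in\RR^d}\;\sum_{i=1}^d
  \Bigl(2t_ix_i-t_i^2+t_i^2\sum_{j\neq i}x_j^2\Bigr).
  \label{eq:F}
\end{equation}

\begin{proposition}
  \label{pr:F}
  The function~$F$ is a supremum of affine functions, and $\ell_0=F\circ n$.
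\end{proposition}

\begin{proof}
  In~\eqref{eq:F}, the only terms that are not affine in~$x$ are the squares
  $x_j^2=\max_{u_j\in\RR}(2u_jx_j-u_j^2)$, and their coefficients are
  nonnegative. This gives the first claim.

  For $x\in\SPHERE$, we have
  \begin{align*}
    F(x)
    &=\sum_{i=1}^d\,\sup_{t_i\in\RR}\bigl(1-(1-t_ix_i)^2\bigr)
      \tag{as $\sum_{j\neq i}x_j^2=1-x_i^2$}
    \\
    &=\ell_0(x),
  \end{align*}
  because the $i$-th supremum is~$0$ if $x_i=0$, and is~$1$ otherwise
  (take $t_i=1/x_i$).
  Moreover, $F(0)=\sup_t(-\norm{t}^2)=0=\ell_0(0)$.
  Therefore $F\circ n=\ell_0\circ n=\ell_0$.
\end{proof}

\subsection{Conjugates and biconjugates}
\label{ss:theorem}

\begin{theorem}[{Chancelier and De Lara \cite[Theorem~3.5]{CDL21}}]
  \label{th:main}
  For every $k\in\{0,1,\ldots,d\}$,
  \begin{subequations}
    \begin{align}
      \delta_{\level{k}}^{-c}=\delta_{\level{k}}^{c}
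      &=\topnorm{k}{\cdot},
        \label{eq:a}
      \\
      \delta_{\level{k}}^{cc'}
      &=\delta_{\level{k}},
        \label{eq:b}
      \\
      \ell_0^{c}
      &=\max_{l=0,1,\ldots,d}\bigl[\topnorm{l}{\cdot}-l\bigr],
        \label{eq:c}
      \\
      \ell_0^{cc'}
      &=\ell_0 .
        \label{eq:d}
    \end{align}
  \end{subequations}
\end{theorem}

\begin{proof}
  We begin with the biconjugates, which do not depend on the other two formulas.
  \smallskip

  \noindent$\bullet$ Equation~\eqref{eq:d} is Lemma~\ref{le:affine} for $G=F$,
  by Proposition~\ref{pr:F}.
  \smallskip

  \noindent$\bullet$ Equation~\eqref{eq:b} is Lemma~\ref{le:affine} for
  $G=\sup_{s>0}s(F-k)$. Indeed, $G$ is a supremum of affine functions because
  $F$ is, and $G\circ n=\sup_{s>0}s(\ell_0-k)=\delta_{\level{k}}$.
  \smallskip

  \noindent$\bullet$ For~\eqref{eq:a}, fix $y\in\RR^d$.
  If $x\in\level{k}$ has support~$K$, the Cauchy--Schwarz inequality gives
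  \[
    c(x,y)=\scal{n(x)}{y_K}\leq\norm{y_K}\leq\topnorm{k}{y}.
  \]
  Conversely, if $|K|\leq k$, then $y_K\in\level{k}$ and
  $c(y_K,y)=\norm{y_K}$, also when $y_K=0$.
  Thus $\delta_{\level{k}}^{c}(y)=\topnorm{k}{y}$.
  The change of variable $x\mapsto-x$ preserves~$\level{k}$ and turns~$c$
  into~$-c$, whence the other equality.
  \smallskip

  \noindent$\bullet$ For~\eqref{eq:c}, note that $\ell_0(x)$ is the least
  $l\in\{0,\ldots,d\}$ such that $x\in\level{l}$. Exchanging two suprema, we get
  \begin{align*}
    \ell_0^c(y)
    &=\max_{l=0,\ldots,d}\;\sup_{x\in\level{l}}\bigl(c(x,y)-l\bigr)
    \\
    &=\max_{l=0,\ldots,d}\bigl[\topnorm{l}{y}-l\bigr].
      \tag{by~\eqref{eq:a}}
  \end{align*}
  All four formulas are established.
\end{proof}

\section{Hidden convexity}
\label{sec:hidden}

Proposition~\ref{pr:F} already provides a proper convex lsc function that agrees
with~$\ell_0$ on the sphere. In~\S\ref{ss:L0}, we obtain the same property for
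the particular function~$\mathcal{L}_0$ of~\cite{CDL21}.
In~\S\ref{ss:closed}, we compute~$F$ on the unit ball.

\subsection{The function $\mathcal{L}_0$}
\label{ss:L0}

The function $\mathcal{L}_0:\RR^d\to\barRR$ is the Fenchel conjugate of the
right-hand side of~\eqref{eq:c}:
\begin{equation}
  \mathcal{L}_0(x)=\sup_{y\in\RR^d}
  \Bigl(\scal{x}{y}-\max_{l=0,\ldots,d}\bigl[\topnorm{l}{y}-l\bigr]\Bigr).
  \label{eq:L0}
\end{equation}

\begin{theorem}[{Chancelier and De Lara \cite[Theorem~4.1]{CDL21}}]
  \label{th:hidden}
  The function~$\mathcal{L}_0$ is proper, convex and lsc.
  It agrees with~$\ell_0$ on~$\SPHERE$, and
  \begin{equation}
    \ell_0(x)=\mathcal{L}_0\Bigl(\frac{x}{\norm{x}}\Bigr),
    \qquad\forall x\in\RR^d\setminus\{0\}.
    \label{eq:hidden}
  \end{equation}
  Furthermore,
  $\mathcal{L}_0(x_1,\ldots,x_d)=\mathcal{L}_0(|x_1|,\ldots,|x_d|)$
  for all $x\in\RR^d$.
\end{theorem}

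\begin{proof}
  First, as the supremum of a nonempty family of affine functions,
  $\mathcal{L}_0$ is convex, lsc and nowhere~$-\infty$.

  Second, Equations~\eqref{eq:conjugates}, \eqref{eq:c} and~\eqref{eq:d} give
  $\mathcal{L}_0\circ n=\ell_0^{cc'}=\ell_0$.
  This contains~\eqref{eq:hidden} and the agreement on~$\SPHERE$.
  It also gives $\mathcal{L}_0(0)=0$, so that $\mathcal{L}_0$ is proper.

  Third, changing the signs of $x_i$ and~$y_i$ simultaneously alters neither
  $\scal{x}{y}$ nor any~$\topnorm{l}{y}$. By~\eqref{eq:L0}, $\mathcal{L}_0$ is
  therefore even in each variable.
\end{proof}

\subsection{A closed formula for the function $F$}
\label{ss:closed}

The proofs of Theorems~\ref{th:main} and~\ref{th:hidden} are complete; what
follows are by-products.

\begin{proposition}
  \label{pr:closed}
  For $\norm{x}\leq1$, and with the convention $0/0=0$, we have
  \begin{equation}
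    F(x)=\sum_{i=1}^d\frac{x_i^2}{1-\norm{x}^2+x_i^2}.
    \label{eq:closed}
  \end{equation}
\end{proposition}

\begin{proof}
  Put $a_i=1-\norm{x}^2+x_i^2\geq x_i^2$.
  By~\eqref{eq:F}, $F(x)=\sum_i\sup_{t_i}(2t_ix_i-a_it_i^2)$.
  If $a_i>0$, the $i$-th supremum is $x_i^2/a_i$.
  If $a_i=0$, then $x_i=0$ and the supremum is~$0$.
\end{proof}

For a fixed $\varepsilon>0$, the sum $\sum_i x_i^2/(x_i^2+\varepsilon)$ is a
familiar nonconvex approximation of~$\ell_0$ (see~\cite{Zhao} for its matrix
version). Equation~\eqref{eq:closed} shows that the choice
$\varepsilon=1-\norm{x}^2$ makes it convex on the ball and exact on the sphere.
On the unit disk, for instance,
\[
  F(x_1,x_2)=\frac{x_1^2}{1-x_2^2}+\frac{x_2^2}{1-x_1^2}.
\]
The functions $F$ and~$\mathcal{L}_0$ are different: for $d=1$ and $|x|\leq1$,
one finds $F(x)=x^2$ and $\mathcal{L}_0(x)=|x|$.
We do not revisit the further descriptions of~$\mathcal{L}_0$ given in
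\cite[Propositions~4.2 and~4.3]{CDL21}, which are not part of the two theorems.

\begin{remark}
  The dual ray of the earlier proofs can be read off from~\eqref{eq:F}.
  Let $u\in\SPHERE$, put $t_i=1/u_i$ on the support of~$u$ and $t_i=0$
  elsewhere, and let $Q$ be the corresponding polynomial in~\eqref{eq:F}.
  Then $Q(u)=\ell_0(u)$ and
  \[
    \partial_jQ(u)=2t_j(1-t_ju_j)+2\norm{t}^2u_j=2\norm{t}^2u_j .
  \]
  The tangent plane of~$Q$ at~$u$ lies below~$Q$, hence below~$F$.
  By the proof of Lemma~\ref{le:affine}, the supremum that defines
  $\ell_0^{cc'}(u)$ is thus attained at $y=\lambda u$, with
  $\lambda=2\sum_{i:\,u_i\neq0}u_i^{-2}$.
  Attainment for all large~$\lambda$ is due to~\cite{CDL22}, and the set of all
  maximizers is described in~\cite{LCD}.
\end{remark}

\section{Conclusion}

Each coordinate contributes $\max_t(2tx_i-t^2x_i^2)$ to the $\ell_0$ pseudonorm.
The only obstacle to convexity in this expression is the term~$-x_i^2$, and on
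the Euclidean sphere that term equals the convex function
$\sum_{j\neq i}x_j^2-1$.
We have seen that this substitution accounts for the hidden convexity
of~$\ell_0$, for its E-Capra-convexity and for that of its level sets, and that
it leads to the closed formula~\eqref{eq:closed}.
The argument is specific to the Euclidean norm, the setting of~\cite{CDL21};
for the more general norms of~\cite{CDL22}, we claim no simplification.

\begin{thebibliography}{9}

\bibitem{BCDP}
P.~Barbier, J.-P. Chancelier, M.~De~Lara, and V.~Paravy.
\newblock Rank-based norms, Capra-conjugacies and the rank function.
\newblock arXiv:2105.14982.

\bibitem{CDL20}
J.-P. Chancelier and M.~De~Lara.
\newblock Constant along primal rays conjugacies and generalized convexity for
  functions of the support.
\newblock arXiv:2010.13323.

\bibitem{CDL21}
J.-P. Chancelier and M.~De~Lara.
\newblock Hidden convexity in the $l_0$ pseudonorm.
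\newblock {\em Journal of Convex Analysis}, 28(1):203--236, 2021.
\newblock arXiv:1906.04038.

\bibitem{CDL22}
J.-P. Chancelier and M.~De~Lara.
\newblock Capra-convexity, convex factorization and variational formulations
  for the $l_0$ pseudonorm.
\newblock {\em Set-Valued and Variational Analysis}, 30:597--619, 2022.
\newblock arXiv:2002.01314.

\bibitem{CDLR}
J.-P. Chancelier, M.~De~Lara, A.~Le~Franc, and S.~Rakotomandimby.
\newblock What are Capra-convex sets?
\newblock arXiv:2509.06392, version of April 2026.

\bibitem{HK}
N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan.
\newblock A second-order cone based approach for solving the trust-region
  subproblem and its variants.
\newblock arXiv:1603.03366.

\bibitem{LCD}
A.~Le~Franc, J.-P. Chancelier, and M.~De~Lara.
\newblock The Capra-subdifferential of the $\ell_0$ pseudonorm.
\newblock arXiv:2112.15335.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
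\newblock {\em Variational Analysis}.
\newblock Springer-Verlag, Berlin, 1998.

\bibitem{Zhao}
Y.-B. Zhao.
\newblock Approximation theory of matrix rank minimization and its application
  to quadratic equations.
\newblock arXiv:1010.0851.

\end{thebibliography}

\end{document}
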